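\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\Ilim{I_{\operatorname{lim}}}
\def\I{\mathbb I}
\def\N{\mathbb N}
\def\cX{\mathcal X}
\def\cY{\mathcal Y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A short proof that ideal representations are the maximizers of time-series information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When dependent data come without labels, one can try to label them in a way that keeps the dependence intact. A finite-valued function $f$ does this ideally if each observation $X_i$ is independent of all the others given $f(X_i)$. Ryabko proved that, if a stationary time series admits such a function, then the ideal functions are exactly the maximizers of a criterion called time-series information. We give a short proof of this theorem. It rests on a single application of the chain rule to finite-valued random variables, with the time indices taken in an arbitrary order. The same identity yields the theorem for the variant of the criterion based on the limit entropy rate.
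\end{abstract}

\section{Introduction}
A learner that receives a stream of complex observations, and no feedback, still has one thing to go by: the way the observations depend on each other. Ryabko~\cite{Ryabko} proposed to choose a representation of the data according to how much of this dependence it retains.

Let $X_0,X_1,\dots$ be a stationary sequence with values in a space $\cX$, and let $f$ map $\cX$ to a finite set of labels. The function $f$ is {\em ideal} if, once the label $f(X_i)$ is known, the other observations say nothing more about $X_i$. The criterion for choosing $f$ is the {\em time-series information} $I_\infty(f)$. It is a weighted average, over $k\ge1$, of the mutual information $I_k(f)$ between a label and the $k$ labels before it. The main result of~\cite{Ryabko} (Theorem~1 there) says that an ideal $f$ satisfies $I_\infty(f)\ge I_\infty(g)$ for every $g$, and that equality holds exactly when $g$ is ideal too.

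Most of the work in~\cite{Ryabko} goes into the case of equality. Here we avoid comparing two given functions, and characterize a single one instead: {\em $f$ is ideal if and only if it maximizes every $I_k$ among all finite-valued functions, whatever the size of their range.} The theorem follows at once, since a function that ties with a maximizer is a maximizer.

Two observations make the characterization easy to prove. First, the sum $I_1+\dots+I_n$ is symmetric in the time indices $0,\dots,n$. Any index can therefore be put last, which places all the others in its ``past.'' Second, when the range is not restricted, the competitors of $f$ include the indicators of the very events whose independence we have to check.

\subsection{Example}
The following example shows what the case of equality has to overcome. Let $\xi_0,\xi_1,\dots$ be independent fair bits, and put $X_i:=(\xi_i,\xi_{i+1})$ and $g(X_i):=\xi_i$. Given its label, $X_i$ is independent of all earlier observations. Yet $g$ is not ideal, because $X_{i+1}$ reveals the second bit of $X_i$. Thus, although $I_k$ only looks backwards in time, it is not enough to establish independence from the past. The criterion does detect the defect: $I_k(g)=0$ for all $k$, while the identity map has $I_k=\log2$.

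\subsection{Prior work}
The theorem is due to Ryabko~\cite{Ryabko}, and we know of no later proof. From that paper we take the idea of pairing $f$ with $g$ and obtaining the inequality from $I_k(f)=I_k(f,g)\ge I_k(g)$. What we replace is the argument for the case of equality. That argument uses a six-part lemma on conditional distributions and entropies, and a two-sided extension of the process. It transfers a failure of conditional independence from the observations to the labels by repeated use of the Bayes rule. It then splits into two cases, for the past and for the future, and finds a strict inequality in each. None of these steps is needed below.

The paper~\cite{Ryabko} extends and corrects the conference papers~\cite{RyabkoISIT,RyabkoALT}, and our comparison is with the corrected version only. The criterion announced in~\cite{RyabkoALT} is $\Ilim:=\lim_k I_k$. In~\cite{Ryabko} it is replaced by the weighted average, with the remark that the argument does not carry over to the limit. Theorem~\ref{t:lim} below supplies a proof for the limit; we claim no priority for its statement.

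The ingredients of our proof are classical. That sufficiency amounts to losing no information goes back to Kullback and Leibler~\cite{KL}. The sum $I_1+\dots+I_n$ is Watanabe's total correlation~\cite{Watanabe}. Handling general random variables through their finite quantizations is a standard method of Kolmogorov, Dobrushin and others; Austin~\cite{Austin} develops it for total correlation. The chain-rule expansion we use is familiar from the converse to the coding theorem for memoryless channels~\cite{Cover}.

Among related results, James, Mahoney and Crutchfield~\cite{James} show, for two and three variables, that total correlation is unchanged when each variable is replaced by a statistic sufficient for the others. For finite Markov chains, Geiger and Wu~\cite{Geiger}, extending~\cite{Deng}, use $I_k$ to aggregate states and express the information lost as a divergence rate. We do not rely on these results.

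\subsection{Organization}
Section~\ref{s:pr} fixes the notation and lists the textbook facts used. Section~\ref{s:main} contains the theorem and its complete proof, followed by the version for $\Ilim$. Section~\ref{s:disc} comments on the assumptions.

\section{Preliminaries}\label{s:pr}
Throughout, $(X_i)_{i\in\N}$, where $\N=\{0,1,\dots\}$, is a stationary time series with values in an arbitrary measurable space $\cX$. A {\em representation function} is a measurable map from $\cX$ to a finite set, which may vary from one function to another. In particular, if $f$ and $g$ are representation functions, then so is the pair $(f,g):x\mapsto(f(x),g(x))$. The indicator of a set $A$ is $\I_A$.

We write $X_{0..n}$ for $(X_0,\dots,X_n)$. When $n$ is fixed, $X_{\setminus j}$ is this tuple with $X_j$ left out. The same notation applies to other sequences.

We only condition on finite-valued random variables. For such a $W$, the variables $U$ and $V$ are {\em independent given $W$} if they are independent under $P(\cdot|W=w)$ whenever $P(W=w)>0$. To check independence of two $\sigma$-algebras, it suffices to check it on generating families that are closed under intersection~\cite[Theorem~4.2]{Billingsley}.

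Shannon entropy is denoted by $h$ and mutual information by $I$; both are applied to finite-valued variables only. We use the following facts~\cite[Chapter~2]{Cover}.
\begin{itemize}
\item The chain rule: $h(U,V|W)=h(U|W)+h(V|U,W)$.
\item The quantity $I(U;V|W):=h(U|W)-h(U|V,W)$ is non-negative, and it is zero if and only if $U$ and $V$ are independent given $W$.
\item As a consequence of these two, dropping components of $U$ or of $V$ cannot increase $I(U;V)$.
\end{itemize}

\section{Time-series information and ideal representations}\label{s:main}
We recall the two definitions from~\cite{Ryabko}, characterize the ideal functions, and deduce the theorem.

\begin{definition}[ideal representation]
A representation function $f$ is {\em ideal} if, for all $0\le j\le n$, the observation $X_j$ is independent of $X_{\setminus j}$ given $f(X_j)$.
\end{definition}
Every finite set of indices lies in some $\{0,\dots,n\}$, so this is the property that~\cite{Ryabko} calls conditional independence of $(X_i)_{i\in\N}$ given $(f(X_i))_{i\in\N}$.

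\begin{definition}[time-series information]
For a representation function $f$ and $k\ge1$, put $Y_i:=f(X_i)$ and
\begin{align}
 I_k(f)&:=h(Y_k)-h(Y_k|Y_{0..k-1})=I(Y_k;Y_{0..k-1}),\label{eq:ik}\\
 I_\infty(f)&:=\sum_{k=1}^\infty w_kI_k(f).\notag
\end{align}
Here $w_k$ are any fixed positive weights with sum $1$, such as $w_k=1/(k(k+1))$.
\end{definition}
In~\cite{Ryabko} the term $h(Y_k)$ is written $h(Y_0)$, which is the same by stationarity. The series converges, since $0\le I_k(f)\le h(Y_0)$.

\begin{lemma}\label{l:max}
A representation function $f$ is ideal if and only if $I_k(f)\ge I_k(g)$ for all $k\ge1$ and all representation functions $g$.
\end{lemma}
\begin{proof}
Take any $g$ and $n$, and let $Y_i:=f(X_i)$, $Z_i:=g(X_i)$. Summing~\eqref{eq:ik} over $k$ gives
\[
 \sum_{k=1}^nI_k(f)=\sum_{i=0}^nh(Y_i)-h(Y_{0..n}).
\]
Subtract this from the same formula for the pair $(f,g)$:
\begin{align}
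 \sum_{k=1}^n\big(&I_k(f,g)-I_k(f)\big)\notag\\
  &=\sum_{i=0}^nh(Z_i|Y_i)-h(Z_{0..n}|Y_{0..n})\label{eq:gap}\\
  &=\sum_{i=0}^nI(Z_i;Y_{\setminus i},Z_{\prec i}\,|\,Y_i).\label{eq:key}
\end{align}
Here $\prec$ is {\em any} linear order on $\{0,\dots,n\}$, $Z_{\prec i}:=(Z_l)_{l\prec i}$, and the last step is the chain rule in that order: $h(Z_{0..n}|Y_{0..n})=\sum_ih(Z_i|Y_{0..n},Z_{\prec i})$.

Suppose that $f$ is ideal. Each term of~\eqref{eq:key} is zero, because $Z_i$ is a function of $X_i$ and $(Y_{\setminus i},Z_{\prec i})$ is a function of $X_{\setminus i}$. This holds for every $n$, so $I_k(f)=I_k(f,g)\ge I_k(g)$ for every $k$.

Conversely, suppose that $f$ maximizes every $I_k$. Then $I_k(f,g)\le I_k(f)$, so the non-negative terms of~\eqref{eq:key} all vanish, for every $g$ and every order. Given $j\le n$ and measurable sets $A_0,\dots,A_n\subset\cX$, take $g:=(\I_{A_0},\dots,\I_{A_n})$ and an order in which $j$ comes last. The term $i=j$ shows that $Z_j$ and $Z_{\setminus j}$ are independent given $Y_j$. Hence so are the events
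\[
 \{X_j\in A_j\}\quad\text{and}\quad\bigcap_{i\le n,\ i\ne j}\{X_i\in A_i\}.
\]
As the sets vary, these events form two families that are closed under intersection and generate $\sigma(X_j)$ and $\sigma(X_{\setminus j})$. Thus $X_j$ and $X_{\setminus j}$ are independent given $Y_j$.
\end{proof}

\begin{theorem}[Ryabko~\cite{Ryabko}]\label{t:m}
Let $(X_i)_{i\in\N}$ be stationary, $\cY$ a finite set, and $f:\cX\to\cY$ ideal. Every measurable $g:\cX\to\cY$ satisfies $I_\infty(g)\le I_\infty(f)$, and the two sides are equal if and only if $g$ is ideal.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:max}, $f$ maximizes every $I_k$ over all representation functions, which gives the inequality. The weights are positive, so equality holds if and only if $I_k(g)=I_k(f)$ for all $k$, that is, if and only if $g$ also maximizes every $I_k$ over all representation functions. By Lemma~\ref{l:max}, this is equivalent to $g$ being ideal.
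\end{proof}

\subsection{Alternative formulations}
The proof also establishes the weight-free form of the theorem given in~\cite{Ryabko}: if $f$ is ideal, then $I_k(g)\le I_k(f)$ for all $k$, with equality for all $k$ exactly when $g$ is ideal.

Another way to dispense with the weights is to use
\[
 \Ilim(f):=\lim_{k\to\infty}I_k(f),
\]
the entropy of one label minus the entropy rate of the labels. The limit exists because $I_k(f)$ is bounded and, by stationarity, non-decreasing in $k$. The obstacle pointed out in~\cite{Ryabko} is that strict inequalities might be lost in the limit. Formula~\eqref{eq:gap} rules this out.

\begin{theorem}\label{t:lim}
A representation function is ideal if and only if it maximizes $\Ilim$ over all representation functions. Consequently, Theorem~\ref{t:m} holds with $\Ilim$ in place of $I_\infty$.
\end{theorem}
\begin{proof}
An ideal function maximizes $\Ilim$ by Lemma~\ref{l:max}. Conversely, let $f$ maximize $\Ilim$. Take any $g$, define $Y_i,Z_i$ as before, and put $d_k:=I_k(f,g)-I_k(f)\ge0$. Since $\Ilim(f,g)\le\Ilim(f)$, we have $d_k\to0$. By~\eqref{eq:gap} and stationarity,
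\[
 D_n:=\frac1n\sum_{k=1}^{n-1}d_k=h(Z_0|Y_0)-\frac1n h(Z_{0..n-1}|Y_{0..n-1}).
\]
Cut $0,\dots,mn-1$ into $m$ consecutive blocks of length $n$. Apply the chain rule block by block, and in each term keep in the condition only the $Y_i$ of that block. By stationarity, this gives
\[
 h(Z_{0..mn-1}|Y_{0..mn-1})\le m\,h(Z_{0..n-1}|Y_{0..n-1}).
\]
Therefore $0\le D_n\le D_{mn}$. The right-hand side tends to $0$ as $m\to\infty$, because $d_k\to0$. So every $D_n$ is zero, and hence so is every $d_k$. Thus $I_k(f)=I_k(f,g)\ge I_k(g)$ for all $k$ and $g$, and $f$ is ideal by Lemma~\ref{l:max}.

Finally, if $f$ is ideal, then $\Ilim(g)\le\Ilim(f)$, with equality exactly when $g$ is also a maximizer, that is, when $g$ is ideal.
\end{proof}

\section{Discussion and directions for future work}\label{s:disc}
The proof uses neither regular conditional distributions nor a two-sided extension of the process, so it needs no assumption on $\cX$. Stationarity plays no part in Lemma~\ref{l:max} and Theorem~\ref{t:m} either. With $I_k$ defined by~\eqref{eq:ik}, and bounded by the logarithm of the number of labels, both hold for arbitrary time series.

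Lemma~\ref{l:max} does not presuppose that an ideal function exists. For this it is essential to admit competitors with larger ranges: on a one-letter alphabet the constant function is trivially the best, but it is ideal only if the observations are independent. The role of the hypothesis of Theorem~\ref{t:m} is thus to guarantee that nothing can be gained by enlarging $\cY$.

The argument subtracts entropies of labels, so it does not apply as it stands to continuous label spaces. That extension, proposed in~\cite{Ryabko}, is not addressed here.

\begin{thebibliography}{99}
\bibitem{Ryabko} D.~Ryabko, ``Unsupervised model-free representation learning,'' arXiv:1304.4806, revised journal version.
\bibitem{RyabkoISIT} D.~Ryabko, ``Time-series information and learning,'' in \emph{Proc. IEEE International Symposium on Information Theory (ISIT)}, 2013.
\bibitem{RyabkoALT} D.~Ryabko, ``Unsupervised model-free representation learning,'' in \emph{Proc. Algorithmic Learning Theory (ALT)}, 2013.
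\bibitem{KL} S.~Kullback and R.~A. Leibler, ``On information and sufficiency,'' \emph{Ann. Math. Statist.}, vol.~22, no.~1, pp.~79--86, 1951.
\bibitem{Watanabe} S.~Watanabe, ``Information theoretical analysis of multivariate correlation,'' \emph{IBM J. Res. Dev.}, vol.~4, no.~1, pp.~66--82, 1960.
\bibitem{Austin} T.~Austin, ``Multi-variate correlation and mixtures of product measures,'' arXiv:1809.10272.
\bibitem{Cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{James} R.~G. James, J.~R. Mahoney, and J.~P. Crutchfield, ``Trimming the independent fat: Sufficient statistics, mutual information, and predictability from effective channel states,'' arXiv:1702.01831.
\bibitem{Geiger} B.~C. Geiger and Y.~Wu, ``Higher-order Kullback-Leibler aggregation of Markov chains,'' arXiv:1608.04637.
\bibitem{Deng} K.~Deng, P.~G. Mehta, and S.~P. Meyn, ``Optimal Kullback-Leibler aggregation via spectral theory of Markov chains,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~12, pp.~2793--2808, 2011.
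\bibitem{Billingsley} P.~Billingsley, \emph{Probability and Measure}, 3rd~ed. Wiley, 1995.
\end{thebibliography}
\end{document}
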